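\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EFk}{\textup{EF}\ensuremath{k}}
\newcommand{\PO}{\textup{PO}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\enspace}

\title{\bfseries Pareto Optimality with Strictly Increasing Valuations:\\
EF$k$ Thresholds Beyond Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many indivisible goods are needed before envy-freeness up to $k$ goods (\EFk) and Pareto optimality (\PO) can be incompatible for $n$ agents with strictly increasing valuations.
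For $n=3$ and for every even $n$, we show that the smallest counterexample has $\rho_nk+O(n^2)$ goods, where $\rho_2=4$, $\rho_3=7/2$, and $\rho_n=2+2/(n-2)$ for $n\ge4$.
For odd $n\ge5$, we prove lower and upper bounds with leading coefficients $2+2/(n-2)$ and $2+2/(n-3)$.
The counterexamples can be taken to have coverage valuations, and each of their \EFk{} allocations is strictly Pareto dominated.
Finally, for arbitrary monotone valuations, we show that the smallest counterexample has exactly $2k+1$ goods for every $n\ge2$.
Thus, for large $k$, strictly positive marginals double the threshold for two agents, but this factor tends to one as the number of agents grows.
\end{abstract}

\section{Introduction}

When indivisible goods are divided, some envy is unavoidable. Its extent can be measured by the number of goods that must be deleted from an envied bundle before the envy disappears. An allocation is \emph{envy-free up to $k$ goods} (\EFk) if $k$ deletions always suffice. For monotone valuations, $k=1$ is always achievable~\cite{LMMS04}. For additive valuations, it is achievable together with \emph{Pareto optimality} (\PO)~\cite{CKMPSW19}.

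Beyond additivity, Pareto optimality can force much more envy, and for two agents the amount is well understood. Chandramouleeswaran and Nimbhorkar~\cite[Theorem~4]{CN26} show that the smallest two-agent instance with no \EFk{} and \PO{} allocation has $2k+2$ goods for monotone subadditive valuations and $4k+2$ goods for monotone submodular valuations. Teh~\cite{Teh26} considers \emph{strictly increasing} valuations, whose marginal values are all positive, and shows that the two-agent threshold for $k=1$ is eight goods.

Under strict increase, it is unclear what these results imply for more agents. A counterexample is usually extended by adding agents who do not care about the original goods~\cite{MS26}, and strict increase forbids such agents. One might even expect additional agents to help. Every agent benefits from every good, and if $m$ goods are spread evenly among $n$ agents, then $\lceil m/n\rceil$ deletions remove all envy. This leads to the following question.
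\begin{quote}
\emph{With strictly increasing valuations, what fraction of the goods may have to be deleted to remove envy in the fairest Pareto-optimal allocation, and how does this fraction depend on the number of agents?}
\end{quote}

Our first contribution determines this fraction for three agents and for every even number of agents, and bounds it within $O(1/n^2)$ in the remaining cases. Let $\mu(n,k)$ be the minimum number of goods in an $n$-agent instance with strictly increasing valuations that has no \EFk{} and \PO{} allocation. Define
\[
\rho_2=4,\qquad \rho_3=\frac72,\qquad \rho_n=2+\frac{2}{n-2}\quad(n\ge4).
\]
Let $\bar n=n$ if $n=3$ or $n$ is even, and let $\bar n=n-1$ otherwise.

\begin{theorem}\label{thm:main}
For all integers $n\ge2$ and $k\ge1$,
\[
\rho_n\,(k-n+1)\;\le\;\mu(n,k)\;\le\;\rho_{\bar n}\,k+8n^2+3.
\]
In particular, $\mu(n,k)=\rho_nk+O(n^2)$ if $n=3$ or $n$ is even.
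\end{theorem}

Counterexamples exist for every number of goods above the upper bound. Hence, if $n=3$ or $n$ is even, the least $k$ that guarantees existence with $m$ goods is $m/\rho_n+O(n^2)$:
\[
\begin{array}{lcccccc}
\toprule
\text{number of agents }n&2&3&4&6&8&\to\infty\\
\midrule
\text{fraction }1/\rho_n&1/4&2/7&1/3&2/5&3/7&\to1/2\\
\bottomrule
\end{array}
\]
The fraction grows with $n$, although the average bundle shrinks. Our counterexamples can be taken to have coverage valuations, which are submodular. They therefore also show that the two-agent guarantee for $4k+1$ goods in~\cite{CN26} fails for every $n\ge3$ once $k$ is large enough.

Our second contribution explains the limit $1/2$. For any number of agents with monotone valuations, an \EFk{} and \PO{} allocation exists whenever $m\le2k$, and this is best possible. So, for large $k$ and many agents, strictly increasing coverage valuations are nearly as bad as arbitrary monotone ones.

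Section~\ref{sec:counter} constructs the counterexamples. Section~\ref{sec:exist} proves the lower bound in Theorem~\ref{thm:main}. Section~\ref{sec:monotone} treats monotone valuations.

\subsection{Related Work}

The case $k=1$ originates in work of Lipton et al.~\cite{LMMS04} and Budish~\cite{Budish11}. Caragiannis et al.~\cite{CKMPSW19} proved that EF1 and \PO{} are compatible for additive valuations but not for subadditive ones. Two-agent submodular counterexamples were found independently by Mackenzie and Suzuki~\cite{MS26} and by Chandramouleeswaran and Nimbhorkar~\cite{CN26}. If all agents share one strictly increasing valuation, there is no conflict, by a result of Plaut and Roughgarden~\cite{PR20}.

The closest results to ours are the two-agent thresholds in~\cite{CN26,Teh26}. For $n=2$, the coefficient $4$ in our lower bound already follows from~\cite[Theorem~4]{CN26} and Lemma~\ref{lem:coverage} below; we include this case because it takes only a few lines. Teh~\cite{Teh26} gives each of the two agents a utility threshold and counts the goods needed to prevent both from exceeding their thresholds. Our existence proof builds on this idea. We choose the thresholds jointly by a fixed-point argument, and Hall's theorem takes the place of his cross-intersection lemma. Topological arguments on the Pareto frontier go back in fair division to Varian~\cite{Varian74}, and Mahara~\cite{Mahara26} uses one for indivisible chores.

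Two auxiliary devices in our construction are also known. Strictly increasing preferences always have a coverage representation, which is essentially due to Kreps~\cite{Kreps79}; see also~\cite{CE09,CVZ16}. Mutually incompatible partitions, which we obtain from affine planes, are familiar from counterexamples for the maximin share; see, e.g., Feige~\cite{Feige26}.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ \emph{agents} and a set $M$ of $m$ \emph{goods}. Agent $i$ has a \emph{valuation} $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$. All valuations are \emph{monotone}: $v_i(S)\le v_i(T)$ for $S\subseteq T$. A valuation is \emph{strictly increasing} if this inequality is strict for $S\subsetneq T$. An \emph{allocation} $X=(X_i)_{i\in N}$ is a partition of $M$ into possibly empty bundles. For $W\subseteq N$, we write $X(W)=\bigcup_{i\in W}X_i$. Throughout, $k$ is a positive integer.

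\begin{definition}[\EFk]
Agent $i$ \emph{$k$-envies} agent $j$ in $X$ if $v_i(X_i)<v_i(X_j\setminus D)$ for every $D\subseteq X_j$ with $|D|\le k$. This requires $j\ne i$ and $|X_j|>k$. The allocation is \emph{\EFk} if no agent $k$-envies another.
\end{definition}

\begin{definition}[Pareto notions]
An allocation is \emph{Pareto dominated} if another allocation makes no agent worse off and some agent better off. It is \emph{strictly Pareto dominated} if another allocation makes every agent better off. An allocation that is not Pareto dominated is \emph{Pareto optimal} (\PO).
\end{definition}

A \emph{coverage} valuation has the form $f(S)=\sum_{R\subseteq M:\,R\cap S\ne\varnothing}\omega_R$ with all $\omega_R\ge0$. Such valuations are submodular. The notions defined above depend only on how each agent ranks the bundles, so the following known fact lets us obtain coverage valuations at no cost. We include a proof for completeness.

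\begin{lemma}[cf.~\cite{Kreps79,CE09,CVZ16}]\label{lem:coverage}
For every strictly increasing valuation $v$, there is a coverage valuation that ranks all bundles exactly as $v$ does.
\end{lemma}

\begin{proof}
Replacing values by their ranks, we may assume that $v$ is integer-valued. Let $g(R)=2^{m(v(M)-v(M\setminus R))}$, so that $g(R')\le2^{-m}g(R)$ whenever $R'\subsetneq R$. Define $\omega_R=g(R)-\sum_{R'\subsetneq R}\omega_{R'}$ recursively. Since $R$ has fewer than $2^m$ proper subsets, induction gives $0<\omega_R\le g(R)$. The resulting coverage valuation is
\[
f(S)=g(M)-g(M\setminus S)=2^{mv(M)}-2^{m(v(M)-v(S))},
\]
which is a strictly increasing function of $v(S)$.
\end{proof}

\section{Counterexamples for Any Number of Agents}\label{sec:counter}

We begin with the upper bound in Theorem~\ref{thm:main}, in the following stronger form.

\begin{theorem}\label{thm:counter}
For every $n\ge2$, $k\ge1$, and $m\ge\rho_{\bar n}k+8n^2+3$, there is an instance with $n$ agents, $m$ goods, and strictly increasing coverage valuations in which every \EFk{} allocation is strictly Pareto dominated.
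\end{theorem}

The instance is built around a list of designated allocations, indexed by \emph{states}. In each state, one agent holds a large set that another agent envies. The remaining goods are placed so that breaking up this set leaves someone with a nearly worthless bundle. The outcome is then dominated by the next state, in which that agent is the envious one.

The difficulty is that the other agents may have picked up stray goods, all of which have positive marginal value. We therefore make the next state strictly better for them too, and this cannot continue forever. A cyclic schedule solves the problem by resetting each agent's utility at least once per period.

\begin{definition}[Relay]\label{def:relay}
A \emph{relay} consists of a set $G$ of goods, a \emph{target} $T_a\subseteq G$ with $|T_a|>k$ for each agent $a$, a surjective \emph{schedule} $\pi:\mathbb Z_d\to N$ with $d\le n+1$, and a nonempty set $\calS\subseteq\mathbb Z_d\times N$ of \emph{states}. A bundle $S$ is \emph{adequate} for $a$ if $|T_a\setminus S|\le k$.

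Each state $s=(t,i)$ comes with a \emph{holder} $j\ne i$ and an allocation $X^s$ of $G$ with $X^s_j=T_i$, subject to two conditions.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3em]
\item\label{R1} $\pi(t)\in\{i,j\}$.
\item\label{R2} For every allocation $Y$ of $G$ with $T_i\not\subseteq Y_j$, there is an agent $\ell$ such that $(t+1,\ell)\in\calS$, $X^s_\ell\not\subseteq Y_\ell$, and $Y_\ell$ is not adequate for $\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:relay}
Given a relay on $G$ and an integer $m\ge|G|+8n^2$, there is an instance with $m$ goods and strictly increasing valuations in which every \EFk{} allocation is strictly Pareto dominated.
\end{lemma}

\begin{proof}
We add goods that force the agents to agree on a state, and then define the valuations.

\proofpart{Key goods.}
By Bertrand's postulate, there is a prime $p$ with $n<p\le2n$. The times $0,\dots,d-1$ are distinct in $\mathbb F_p$, and so are the agents $1,\dots,n$. Add a set $K=\{1,2\}\times\mathbb F_p^2$ of at most $8n^2$ \emph{key goods}, and add further goods to bring the total to $m$. For an agent $a$ and a state $s=(t,i)$, let
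\[
K_a(s)=\{(1,x,tx+a):x\in\mathbb F_p\}\cup\{(2,x,ix+a):x\in\mathbb F_p\},
\qquad
P_a(s)=K_a(s)\cup X^s_a.
\]
Distinct parallel lines are disjoint, and lines of different slopes meet. Hence, for $a\ne b$,
\begin{equation}\label{eq:keys}
P_a(s)\cap P_b(s')=\varnothing\quad\Longleftrightarrow\quad s=s'.
\end{equation}

\proofpart{Valuations.}
Let $\alpha_a(t)$ be the least integer $y\ge1$ with $\pi(t-y)=a$. It exists because $\pi$ is surjective, and
\begin{equation}\label{eq:age}
\alpha_a(t+1)=\alpha_a(t)+1\quad\text{whenever }a\ne\pi(t).
\end{equation}
For $s=(t,i)$, let $h_i(s)=1$, and let $h_a(s)=2+\alpha_a(t)\ge3$ for $a\ne i$. The \emph{level} $L_a(S)$ of a bundle $S$ is the largest of the following numbers:
\begin{itemize}[itemsep=0.1em]
\item $0$;
\item $2$, if $S$ is adequate for $a$;
\item $h_a(s)$, for each state $s$ with $P_a(s)\subseteq S$.
\end{itemize}
Define $v_a(S)=(m+1)L_a(S)+|S|$. The level is monotone and $L_a(\varnothing)=0$. As in~\cite{Teh26}, the term $|S|$ makes the valuation strictly increasing. A bundle of higher level always has higher value.

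\proofpart{Strict Pareto domination.}
Let $Y$ be an \EFk{} allocation, and let $U=\{a:L_a(Y_a)\notin\{0,2\}\}$. For each $a\in U$, there is a state $s_a$ with $P_a(s_a)\subseteq Y_a$ and $L_a(Y_a)=h_a(s_a)$. By~\eqref{eq:keys}, these states coincide. Call the common state $s=(t,i)$, choosing it arbitrarily if $U=\varnothing$, and let $j$ be its holder.

Suppose that $T_i\subseteq Y_j$. Then $Y_i$ is not adequate for $i$, so $L_i(Y_i)\ne2$. Since $h_i(s)=1$, it follows that $L_i(Y_i)\le1$. But $Y_j$ remains adequate for $i$ after any $k$ deletions, so $i$ $k$-envies $j$, a contradiction.

Thus $T_i\not\subseteq Y_j$, and in particular $j\notin U$. Apply~\ref{R2} to the restriction of $Y$ to $G$, obtaining an agent $\ell$ and a state $s'=(t+1,\ell)$. We have $\ell\notin U$ because $X^s_\ell\not\subseteq Y_\ell$. As $Y_\ell$ is not adequate for $\ell$, we get $L_\ell(Y_\ell)=0$.

By~\eqref{eq:keys}, there is an allocation $Z$ with $Z_a\supseteq P_a(s')$ for all $a$. Every agent $a$ has a higher level in $Z$ than in $Y$:
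\begin{itemize}[itemsep=0.1em]
\item If $a=\ell$, then $L_a(Z_a)\ge1>L_a(Y_a)$.
\item If $a\ne\ell$ and $a\notin U\setminus\{i\}$, then $L_a(Z_a)\ge3>L_a(Y_a)$.
\item If $a\in U\setminus\{i\}$, then $a\notin\{i,j,\ell\}$, so $a\ne\pi(t)$ by~\ref{R1}. By~\eqref{eq:age},
\[
L_a(Z_a)\ge2+\alpha_a(t+1)>2+\alpha_a(t)=L_a(Y_a).
\]
\end{itemize}
Hence every agent is better off in $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By Lemmas~\ref{lem:coverage} and~\ref{lem:relay}, it suffices to construct a relay with $|G|\le\rho_{\bar n}k+3$.

\proofpart{Four or more agents.}
Let $r=\lfloor n/2\rfloor\ge2$ and $z=\lfloor k/(r-1)\rfloor$. Split the agents into groups $N_1$ and $N_2$ of sizes $\lceil n/2\rceil$ and $r$. Let
\[
G=A_1\mathbin{\dot\cup}A_2\mathbin{\dot\cup}C,\qquad |A_1|=|A_2|=k+1,\qquad |C|=z.
\]
Then $|G|=2k+2+z\le\rho_{2r}k+2$. For $a\in N_\sigma$, let $T_a=A_\sigma\cup C$. A bundle is adequate for $a$ exactly when it contains at least $z+1$ goods of $T_a$.

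Let $d=2\lceil n/2\rceil$, and let $\pi$ map the even times onto $N_1$ and the odd times onto $N_2$. The states are the pairs $(t,i)$ for which $i$ and $\pi(t)$ lie in different groups. The holder of $s=(t,i)$ is $j=\pi(t)$, so~\ref{R1} holds. Say $j\in N_\sigma$. In $X^s$, agent $j$ receives $T_i=G\setminus A_\sigma$, and the other members of $N_\sigma$ share $A_\sigma$, each receiving at most $z+1$ goods. This is possible because $(r-1)(z+1)\ge k+1$.

To verify~\ref{R2}, let $T_i\not\subseteq Y_j$ and $W=\{a\in N_\sigma:X^s_a\not\subseteq Y_a\}$. Then $j\in W$. The agents in $N_\sigma\setminus W$ keep their goods from $X^s$, so the members of $W$ together hold at most
\[
z+(|W|-1)(z+1)<|W|(z+1)
\]
goods of $A_\sigma\cup C$ in $Y$. Thus some $\ell\in W$ has a bundle that is not adequate. Since $\ell\in N_\sigma$ and $\pi(t+1)\notin N_\sigma$, the pair $(t+1,\ell)$ is a state.

\proofpart{Two or three agents.}
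Let $\eta=0$ if $n=2$, and let $\eta=\lfloor(k+1)/2\rfloor$ if $n=3$. Take $|G|=4k+3-\eta$, so that $n(k+1)\le|G|\le\rho_nk+3$. Choose disjoint sets $A_1,\dots,A_n\subseteq G$ of size $k+1$, and let $T_a=G\setminus A_a$. Every adequate bundle has at least $|T_a|-k=2k+2-\eta$ goods.

Let $d=n$, let $\pi$ be a bijection, and let every pair $s=(t,i)$ be a state. Its holder $j$ is $\pi(t)$ if $\pi(t)\ne i$, and $\pi(t+1)$ otherwise, so~\ref{R1} holds. In $X^s$, agent $j$ receives $T_i$, and the other agents share $A_i$ as evenly as possible.

To verify~\ref{R2}, let $T_i\not\subseteq Y_j$ and $W=\{a\in N:X^s_a\not\subseteq Y_a\}$. Again $j\in W$.
\begin{itemize}[itemsep=0.1em]
\item If $|W|=1$, then $Y_j$ misses all $k+1$ goods of $A_i\subseteq T_j$.
\item If $|W|=2$, then $|Y(W)|\le|G|-\eta<2(2k+2-\eta)$. Here, when $n=3$, we use that the agent outside $W$ keeps at least $\eta$ goods.
\item If $|W|=3$, then $|Y(W)|=|G|<3(2k+2-\eta)$.
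\end{itemize}
In each case, some $\ell\in W$ has a bundle that is not adequate.
\end{proof}

\section{Existence Below the Threshold}\label{sec:exist}

We now prove the lower bound in Theorem~\ref{thm:main}. No assumption beyond strict increase is used.

Starting from an instance with no \EFk{} and \PO{} allocation, we first find utility thresholds that cannot all be exceeded, but that can all be met while any prescribed agent is envious. Each agent then exceeds her threshold with any large enough part of the bundle she envies. Hence no coalition can supply all its members with such parts and have goods to spare for everyone else. Finally, we count the goods that this restriction requires.

We say that an allocation $X$ \emph{meets} $u\in\mathbb R^n$ if $v_a(X_a)\ge u_a$ for all $a\in N$.

\begin{lemma}\label{lem:thresholds}
Suppose that the valuations are strictly increasing and that no allocation is both \EFk{} and \PO. Then there is $u\in\mathbb R^n$ such that
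\begin{enumerate}[label=\textup{(\alph*)},itemsep=0.1em]
\item no allocation $Y$ has $v_a(Y_a)>u_a$ for all $a\in N$; and
\item for each agent $i$, there is an allocation that meets $u$ and in which $i$ $k$-envies someone.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=\max_av_a(M)$ and $\Delta=\{\lambda\in\mathbb R_{\ge0}^n:\sum_a\lambda_a=1\}$. For $\lambda\in\Delta$, define
\[
t(\lambda)=\max_X\min_{a\in N}\bigl(v_a(X_a)-nV\lambda_a\bigr),
\qquad
u_a(\lambda)=nV\lambda_a+t(\lambda).
\]
The vector $u(\lambda)$ is continuous in $\lambda$, satisfies~(a), and is met by some allocation. Let $E_i$ be the set of $\lambda$ for which $i$ $k$-envies someone in some allocation meeting $u(\lambda)$. Each $E_i$ is a finite union of closed sets. These sets cover $\Delta$, because $u(\lambda)$ is met by a \PO{} allocation, which is not \EFk. We need a point common to all $E_i$.

We claim that $\lambda_i=0$ implies $\lambda\in E_i$. Some coordinate of $\lambda$ is at least $1/n$, so $u_i(\lambda)=t(\lambda)\le0$. Handing the bundle of $i$ to another agent therefore preserves the property of meeting $u(\lambda)$. Among the allocations that meet $u(\lambda)$ and give nothing to $i$, let $X$ maximize $\sum_av_a(X_a)$.

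Suppose that $Y$ Pareto dominates $X$. If $Y_i=\varnothing$, this contradicts the choice of $X$. Otherwise, handing $Y_i$ to another agent makes that agent strictly better off, and the resulting allocation contradicts the choice of $X$. So $X$ is \PO, and hence not \EFk. In particular, some bundle $X_j$ has more than $k$ goods. Since $X_i=\varnothing$, strict increase shows that $i$ $k$-envies $j$. This proves the claim.

The rest is the standard dual form of the Knaster--Kuratowski--Mazurkiewicz lemma. Let $f_i(\lambda)=\min\{\lambda_i,\operatorname{dist}(\lambda,E_i)\}$. The continuous map
\[
\lambda\longmapsto\Bigl(\lambda_i-f_i(\lambda)+\frac1n\sum_{a\in N}f_a(\lambda)\Bigr)_{i\in N}
\]
sends $\Delta$ to itself, so it has a fixed point $\lambda$ by Brouwer's theorem. At this point, all $f_i(\lambda)$ are equal. One of them is zero because the $E_i$ cover $\Delta$, so all are zero. By the claim and the closedness of $E_i$, we obtain $\lambda\in E_i$ for every $i$.
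\end{proof}

The next definition records what we need from Lemma~\ref{lem:thresholds} without reference to valuations.

\begin{definition}[Obstruction]\label{def:obstruction}
Let $\kappa$ be a positive integer. Suppose that each agent $i$ is assigned an allocation $X^i$ of $M$ and an agent $i'\ne i$. Write
\[
T_i=X^i_{i'},\qquad \theta_i=|T_i|-\kappa,\qquad T(Q)=\bigcup_{a\in Q}T_a,\qquad \theta(Q)=\sum_{a\in Q}\theta_a.
\]
These data form a \emph{$\kappa$-obstruction} if all $\theta_i$ are positive and, for every $i\in N$ and every nonempty $W\subseteq N$, there is a nonempty $Q\subseteq W$ with
\begin{equation}\label{eq:hall}
|T(Q)\cap X^i(W)|\le\theta(Q).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:obstruction}
Let $k\ge n$. If an instance with strictly increasing valuations has no \EFk{} and \PO{} allocation, then there is a $(k-n+1)$-obstruction on its goods.
\end{lemma}

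\begin{proof}
Take $u$ from Lemma~\ref{lem:thresholds}. For each $i$, let $X^i$ be an allocation meeting $u$ in which $i$ $k$-envies some agent $i'$. With $\kappa=k-n+1$, we have $\theta_i\ge n$ because $|T_i|>k$. Moreover,
\begin{equation}\label{eq:above}
|T_i\setminus S|\le k\quad\Longrightarrow\quad v_i(S)\ge v_i(S\cap T_i)>v_i(X^i_i)\ge u_i.
\end{equation}

Suppose that, for some $i$ and some nonempty $W$, inequality~\eqref{eq:hall} fails for every nonempty $Q\subseteq W$. Hall's theorem, applied with $\theta_a$ copies of each $a\in W$, gives disjoint sets $Y_a\subseteq T_a\cap X^i(W)$ with $|Y_a|=\theta_a$. Remove $n-|W|\le n-1$ goods from one of these sets. Give each agent $a\notin W$ her bundle $X^i_a$ and one of the removed goods.

By strict increase, each $a\notin W$ now has value above $u_a$. Each $a\in W$ misses at most $\kappa+n-1=k$ goods of $T_a$, and so has value above $u_a$ by~\eqref{eq:above}. Allocating the remaining goods arbitrarily contradicts Lemma~\ref{lem:thresholds}(a).
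\end{proof}

For the next two lemmas, fix a $\kappa$-obstruction on $m$ goods, and define
\[
c=m-2\kappa,\qquad \gamma_i=c-\theta_i,\qquad e(a,b)=\max\{0,|T_a\cap T_b|-\kappa\}.
\]
Then $|M\setminus T_i|=\kappa+\gamma_i$, $e(a,b)\le\min\{\theta_a,\theta_b\}$, and $e(a,a)=\theta_a$. Also define
\[
w_i(\ell)=\min\{\theta_\ell,\ \gamma_i+e(i',\ell)\}\qquad(i,\ell\in N).
\]

\begin{lemma}\label{lem:local}
The following hold for every agent $i$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item $|T_i\cap T_{i'}|\le\theta_{i'}$, $|T_i\cup T_{i'}|\ge2\kappa+\theta_i$, and $\theta_i\le c$.
\item $|X^i_\ell|\le\gamma_i+e(i',\ell)$ for every $\ell\ne i'$.
\item If $c\le\kappa$, then $\kappa\le\sum_{\ell\notin\{i,i'\}}w_i(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $W=\{i'\}$ in~\eqref{eq:hall} gives the first inequality in~(i). Equivalently, $|T_{i'}\setminus T_i|\ge\kappa$, which gives the second. The third follows from $|T_i\cup T_{i'}|\le m$.

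Now let $P\subseteq N\setminus\{i'\}$ and $W=P\cup\{i'\}$. Exactly $\kappa+\gamma_i-|X^i(P)|$ goods lie outside $X^i(W)$. By~\eqref{eq:hall}, some nonempty $Q\subseteq W$ therefore satisfies
\begin{equation}\label{eq:coalition}
|X^i(P)|\le\gamma_i+\delta(Q),\qquad\text{where }\delta(Q)=\kappa+\theta(Q)-|T(Q)|.
\end{equation}
We have $\delta(Q)=0$ for singletons, and $\delta(\{i',\ell\})=|T_{i'}\cap T_\ell|-\kappa$ for $\ell\ne i'$. Taking $P=\{\ell\}$ proves~(ii).

For~(iii), let $R=\{\ell\notin\{i,i'\}:w_i(\ell)=\theta_\ell\}$, and apply~\eqref{eq:coalition} with $P=R\cup\{i\}$. We claim that $\delta(Q)\le\theta(R)$. If $Q$ contains both $i$ and $i'$, then~(i) and $c\le\kappa$ give
\[
\delta(Q)\le\kappa+\theta(R)+\theta_i+\theta_{i'}-(2\kappa+\theta_i)\le\theta(R).
\]
Otherwise, some $a\in Q$ has $Q\setminus\{a\}\subseteq R$, and the claim follows from $|T(Q)|\ge\kappa+\theta_a$.

Thus $|X^i(R\cup\{i\})|\le\gamma_i+\theta(R)$. Each agent $\ell\notin R\cup\{i,i'\}$ has $|X^i_\ell|\le w_i(\ell)$ by~(ii). Summing these bounds gives
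\[
\kappa+\gamma_i=|M\setminus T_i|\le\gamma_i+\sum_{\ell\notin\{i,i'\}}w_i(\ell).\qedhere
\]
\end{proof}

For $n\ge4$, we will apply part~(iii) to two agents, chosen so that no agent contributes more than $c$ to the two sums together. This mirrors the two groups in Section~\ref{sec:counter}.

\begin{lemma}\label{lem:count}
Every $\kappa$-obstruction satisfies $m\ge\rho_n\kappa$.
\end{lemma}

\begin{proof}
References to~(i)--(iii) are to Lemma~\ref{lem:local}. Let $a$ be an agent maximizing $\theta_a$.

\proofpart{Two agents.}
Taking $W=N$ in~\eqref{eq:hall} gives a nonempty $Q$ with $|T(Q)|\le\theta(Q)$, and $Q$ cannot be a singleton. By~(i), $2\kappa+\theta_1\le\theta_1+\theta_2$. Hence $c\ge\theta_2\ge2\kappa$ and $m\ge4\kappa$.

\proofpart{Three agents.}
Again, some $Q$ with $|Q|\ge2$ has $|T(Q)|\le\theta(Q)$. If $Q=\{x,y\}$, then $\kappa+\theta_x\le\theta_x+\theta_y$. If $Q=N$, then $2\kappa+\theta_a\le3\theta_a$ by~(i). Either way, $\theta_a\ge\kappa$. Thus~(i) gives, for every $i$,
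\begin{equation}\label{eq:three-arc}
e(i,i')\le\max\{0,\theta_{i'}-\kappa\}\le\theta_a-\kappa.
\end{equation}
If $x$ is the agent outside $\{i,i'\}$, then $|X^i_i|+|X^i_x|=\kappa+\gamma_i$, so~(ii) gives
\begin{equation}\label{eq:three-sum}
\kappa\le\gamma_i+e(i',i)+e(i',x).
\end{equation}

Suppose, for a contradiction, that $2c<3\kappa$. Let $b=a'$, and let $\ell$ be the third agent. Applying~\eqref{eq:three-arc} and~\eqref{eq:three-sum} to $a$, we get
\[
e(b,\ell)\ge2\kappa-c>c-\kappa\ge\theta_a-\kappa.
\]
By~\eqref{eq:three-arc}, neither $b'=\ell$ nor $\ell'=b$ is possible, so $b'=\ell'=a$. Now~\eqref{eq:three-sum} for $b$ and~\eqref{eq:three-arc} for $\ell$ give
\begin{equation}\label{eq:three-final}
2\kappa\le\gamma_b+e(a,b)+\theta_a.
\end{equation}
If $\theta_b\ge\kappa$, then $e(a,b)\le\theta_b-\kappa$, and~\eqref{eq:three-final} yields $3\kappa\le2c$. If $\theta_b<\kappa$, then $e(a,b)=0$, and~\eqref{eq:three-sum} for $a$ gives $\kappa\le\gamma_a+\theta_b$. Adding this to~\eqref{eq:three-final} again yields $3\kappa\le2c$. Both cases contradict the assumption, so $m\ge7\kappa/2$.

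\proofpart{Four or more agents.}
Suppose, for a contradiction, that $(n-2)c<2\kappa$. Then $c<\kappa$, so~(iii) applies, and~(i) gives $e(i,i')=0$ for every $i$.

Choose $b\in N$ maximizing $w_a(b)$, and write $w=w_a(b)$. By~(iii), $w\ge\kappa/(n-2)>c/2$. Since $w\le\theta_b\le\theta_a$ and $w_a(a')=\theta_{a'}$,
\begin{equation}\label{eq:choice}
\gamma_a\le\gamma_b\le c-w<\frac c2,\qquad \theta_{a'}\le w.
\end{equation}
Hence $e(a',b)\ge w-\gamma_a>0$, and so $|T_{a'}\setminus T_b|=\theta_{a'}-e(a',b)\le\gamma_a$. Let $z=|T_{a'}\cap T_{b'}|$. By~(i),
\[
z\le|T_{a'}\setminus T_b|+|T_b\cap T_{b'}|\le\gamma_a+\theta_{b'}\le c.
\]
In particular, $e(a',b')=0$.

Let $A=\{a,b'\}$ and $B=\{a',b\}$; either set may be a singleton. The function $e(a',\cdot)$ vanishes on $A$ and is positive on $B$, so these sets are disjoint. Also, $e(b',\cdot)$ vanishes on $B$. For every agent $\ell$, the choices of $a$ and $b$ give
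\begin{align}
e(a',\ell)=0\quad&\Longrightarrow\quad w_a(\ell)\le\gamma_a\ \text{ and }\ w_b(\ell)\le\theta_a,\label{eq:typeA}\\
e(b',\ell)=0\quad&\Longrightarrow\quad w_a(\ell)\le w\ \text{ and }\ w_b(\ell)\le c-w.\label{eq:typeB}
\end{align}

We next show that
\begin{equation}\label{eq:small}
\gamma_b+z\le\kappa.
\end{equation}
If $n\ge5$, then $\gamma_b+z<3c/2<\kappa$. Now let $n=4$. If $b'\ne a$, then $b'$ is one of the two agents outside $\{a,a'\}$. In that case, (iii) and~\eqref{eq:typeA} give $\kappa\le\gamma_a+\theta_a=c$, which is false. So $b'=a$, and~(i) gives $z\le\theta_{a'}$. By~\eqref{eq:choice}, $\gamma_b+z\le c<\kappa$. This proves~\eqref{eq:small}.

It follows that $w_a(\ell)+w_b(\ell)\le c$ for every $\ell$. If $e(a',\ell)=0$ or $e(b',\ell)=0$, this is immediate from~\eqref{eq:typeA} or~\eqref{eq:typeB}. Otherwise,
\[
e(a',\ell)+e(b',\ell)=|T_\ell\cap T_{a'}|+|T_\ell\cap T_{b'}|-2\kappa\le|T_\ell|+z-2\kappa=\theta_\ell+z-\kappa,
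\]
and~\eqref{eq:small} gives $w_a(\ell)+w_b(\ell)\le(\gamma_a+\theta_\ell)+(\gamma_b+z-\kappa)\le c$.

Finally, add the inequalities~(iii) for $a$ and for $b$. Each of the two sums omits exactly one member of $A$ and one member of $B$. Using~\eqref{eq:typeA} on $A$ and~\eqref{eq:typeB} on $B$, we obtain
\[
2\kappa\le(|A|-1)(\gamma_a+\theta_a)+(|B|-1)\bigl(w+(c-w)\bigr)+(n-|A|-|B|)\,c=(n-2)c,
\]
a contradiction. Therefore $c\ge2\kappa/(n-2)$, that is, $m\ge\rho_n\kappa$.
\end{proof}

\begin{theorem}\label{thm:exist}
Every instance with $n\ge2$ agents, strictly increasing valuations, and fewer than $\rho_n(k-n+1)$ goods has an allocation that is both \EFk{} and \PO.
\end{theorem}

\begin{proof}
The statement is vacuous if $k<n$. If $k\ge n$, an instance without such an allocation has a $(k-n+1)$-obstruction by Lemma~\ref{lem:obstruction}. It then has at least $\rho_n(k-n+1)$ goods by Lemma~\ref{lem:count}.
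\end{proof}

Theorems~\ref{thm:counter} and~\ref{thm:exist} together prove Theorem~\ref{thm:main}.

\section{The Exact Threshold for Monotone Valuations}\label{sec:monotone}

The coefficients $\rho_n$ decrease to $2$. We finish by showing that $2$ is the correct coefficient for every $n$ when zero marginals are allowed. This is a counterpart, for any number of agents, of the two-agent subadditive threshold in~\cite[Theorem~4]{CN26}.

\begin{theorem}\label{thm:monotone}
Let $n\ge2$ and $k\ge1$. Every $n$-agent instance with monotone valuations and at most $2k$ goods has an allocation that is both \EFk{} and \PO. Some $n$-agent instance with monotone valuations and $2k+1$ goods has no such allocation.
\end{theorem}

\begin{proof}
If $m\le k$, then every allocation is \EFk, so for the first statement we may assume $k<m\le2k$.

\proofpart{Existence.}
Let $\beta_i=\min\{v_i(S):|S|=m-k\}$. Choose an allocation $X$ maximizing
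\[
\Phi(X)=\sum_{i\in N}\min\{v_i(X_i),\beta_i\}
\]
and, subject to this, maximizing $\sum_iv_i(X_i)$. A Pareto improvement would not decrease $\Phi$ and would increase the second sum, so $X$ is \PO.

Suppose that $i$ $k$-envies $j$. Every set of $m-k$ goods misses at most $k$ goods of $X_j$, so $v_i(X_i)<\beta_i$. Since $|X_j|>k\ge m-k$, we can choose $D\subseteq X_j$ with $|D|=m-k$. Transfer $X_j\setminus D$ from $j$ to $i$. Agent $j$ retains value at least $\beta_j$, so her term in $\Phi$ does not decrease. As $|D|\le k$, agent $i$ now has value at least $v_i(X_j\setminus D)>v_i(X_i)$, so her term increases. This contradicts the choice of $X$.

\proofpart{Tightness.}
Let $m=2k+1$. Agents~1 and~2 value a bundle $S$ at $0$ if $|S|\le k$, at $1$ if $k<|S|\le2k$, and at $2$ if $S=M$. All other agents value every bundle at $0$. In any allocation, at most one agent has positive value. Hence a \PO{} allocation gives all of $M$ to agent~1 or to agent~2, and the other of these two agents $k$-envies her.
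\end{proof}

Thus, with monotone valuations, some \PO{} allocation is always envy-free up to $\lceil m/2\rceil$ goods. By Theorem~\ref{thm:counter}, no constant smaller than $1/2$ works for all $n$ and $m$, even for strictly increasing coverage valuations.

\section{Conclusion}

For strictly increasing valuations, we have determined the smallest number of goods at which \EFk{} and \PO{} can conflict, up to an additive $O(n^2)$ term, for three agents and for every even number of agents. The fraction of the goods that may have to be deleted rises from $1/4$ for two agents to $2/7$ for three and $1/3$ for four. It tends to $1/2$, which is the exact fraction for arbitrary monotone valuations.

Three questions are not settled here. For odd $n\ge5$, our bounds leave a gap between the coefficients $\rho_n$ and $\rho_{n-1}$. Because of the additive terms, they also do not determine $\mu(n,k)$ for small $k$, including the case $k=1$ raised in~\cite{Teh26}. Finally, for monotone submodular valuations, Theorems~\ref{thm:counter} and~\ref{thm:monotone} place the threshold between $2k+1$ and $\rho_{\bar n}k+O(n^2)$. With two submodular agents, allowing zero marginals leaves the leading coefficient at $4$~\cite{CN26}. We do not know whether it lowers the coefficient for some $n\ge3$.

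\end{document}
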